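# Every Spectral Norm above Four Suffices: Stable Encoding of n-State Automata over a Fixed Alphabet in n^{1/2+o(1)} Sigmoid Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Omlin and Giles encoded a deterministic finite-state automaton (DFA) with $n$ states in $n+1$ sigmoid neurons. The weight strength required by their analysis grows with $n$, and they asked whether denser encodings exist. We show that small weights and dense encodings can be had together. We measure weight strength by the spectral norm of the recurrent matrix. For every fixed alphabet and every $H>4$, each $n$-state DFA is encoded by a network of $n^{1/2+o(1)}$ logistic neurons with a linear readout whose recurrent matrix is $H$ times an orthogonal matrix. The network reads one symbol per step. It classifies strings of every length correctly under adversarial perturbations of root-mean-square size $n^{-o(1)}$ at each step. Under this stability requirement, neither the constant 4 nor, for two or more symbols, the exponent $1/2$ can be lowered in the worst case. For unrestricted alphabets, we construct second-order networks of $O(n)$ neurons whose spectral norm and noise tolerance are absolute constants. Linear size is optimal for such networks.

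## 1 INTRODUCTION

A DFA can be programmed into a second-order sigmoid network so that the encoding survives strings of any length [Omlin and Giles, 1996]; related constructions cover other architectures [Carrasco et al., 2000]. Omlin and Giles left two issues unresolved. Their analysis calls for weights that grow with the automaton, although a strength near 6 worked for all their random DFAs. They also used one neuron per state, and asked whether fewer would do.

The two issues have been studied separately. For a binary alphabet, $O(n^{3/4})$ threshold neurons suffice [Alon et al., 1991], and $O(\sqrt n)$ suffice with several network steps per symbol [Indyk, 1995, Horne and Hush, 1996]; see also [Šíma, 2014, Svete and Cotterell, 2023]. These constructions do not keep the norm of the weight matrix bounded. Networks with sufficiently small weights, on the other hand, are contractions and forget their past [Hammer and Tiňo, 2003, Miller and Hardt, 2019]. For logistic neurons, contraction is guaranteed below spectral norm 4. Orthogonal and unitary recurrent matrices were introduced to keep networks near the boundary between contraction and expansion [Arjovsky et al., 2016]. With rectifier neurons they can reproduce every contractive network on bounded inputs [Emami et al., 2019].

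We prove that, over a fixed alphabet, every norm above 4 suffices for all DFAs, with an orthogonal matrix up to scaling and with the optimal exponent in the number of neurons (Theorem 3.5.1). The same size and norm are attained in the second-order architecture of Omlin and Giles with no biases at all (Corollary 3.5.1). Section 4 gives the lower bounds, and Section 5 treats alphabets of unbounded size. Our networks are not sparse, and they represent a DFA state by many different vectors. The results concern representation, not learning.

## 2 ENCODING DFA DYNAMICS

### 2.1 Finite State Automata

A DFA $M=\langle\Sigma,Q,q_0,F,\delta\rangle$ has $m=|\Sigma|$ symbols and $n=|Q|$ states. On input $a_1a_2\ldots$ it visits the states $q_t=\delta(q_{t-1},a_t)$, and it accepts $a_1\ldots a_t$ if $q_t\in F$. We extend $\delta$ to strings as usual.

We write $[\,\cdot\,]\in\{0,1\}$ for the truth value of a statement, $\mathbf 1$ for an all-ones vector, $e_i$ for a standard basis vector and $\odot$ for the coordinatewise product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Logarithms are binary.

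### 2.2 Recurrent Network

Let $\sigma(z)=1/(1+e^{-z})$. This function is $\frac14$-Lipschitz. A network with $N$ neurons and initial vector $S^{\rm init}\in[0,1]^N$ evolves by

$$S^0=S^{\rm init}+\Delta^0,\qquad S^t=\sigma(W_{a_t}S^{t-1}+b_{a_t})+\Delta^t, \tag{1}$$

where $\Delta^t$ is a perturbation. It accepts $a_1\ldots a_t$ if $\langle o,S^t\rangle>\theta$, for a fixed readout vector $o$ and threshold $\theta$. The network is *first-order* if $W_a$ is independent of $a$. It is *second-order* if $b_a$ is independent of $a$.

**Definition 2.2.1** *The* strength *of a network is $\max_a\|W_a\|$. The network* encodes $M$ with tolerance $\eta\in(0,1]$ *if it classifies every string as $M$ does whenever $\|\Delta^t\|\le\eta\sqrt N$ for all $t$.*

The strength bounds every individual recurrent weight, and it is a stricter measure than their maximum. For instance, the network of Omlin and Giles with weights $\pm H$ has strength at least $H\sqrt n$, because of the row of its output neuron.

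Tolerance $\eta$ protects against any one of the following at every step:

1. an error of at most $\eta$ in every neuron;
2. arbitrary values in $[0,1]$ at $\eta^2N$ neurons;
3. an error of spectral norm at most $4\eta$ in the weight matrix.

The substitution $S=(\mathbf 1+x)/2$ turns (1) into a tanh network with matrices $W_a/4$. Strength 4 thus corresponds to spectral norm 1 for tanh neurons.

### 2.3 Encoding Algorithm

The algorithm has three steps.

First, it stores a transition table in a feedforward network of four layers. As in the threshold constructions cited above, one half of the address selects a row of the table and the other half selects an entry in that row. A single entry carries only a small part of the norm of its row, so reading it directly calls for large amplification. We store each row as a locally decodable code and shift the code by a Fourier transform. All of its coordinates then contribute to the wanted entry, and matrices of norm $n^{o(1)}$ suffice.

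Second, the algorithm places this look-up in a feedback loop of length $k$, with a table that advances the DFA by $k$ symbols. This is the look-ahead method for pipelining finite-state machines [Lin and Messerschmitt, 1991]. The remaining steps of the loop only pass bits along.

Third, it replicates neurons so that the populations shrink through the look-up and grow slowly along the rest of the loop. This spreads the amplification over the whole loop.

## 3 ANALYSIS

Fix $m$ and $H>4$, and choose constants $4<g<H_1<H_2<H$. In this section, constants in $O(\cdot)$ depend only on $H$ and $m$ unless stated otherwise. The construction has integer parameters

$$P=2^r,\qquad 2\le d\le P,\qquad K=P^d,$$

which will be chosen in Sections 3.4 and 3.5.

### 3.1 Signals Carried by Populations

Because $g\sigma'(0)>1$, we can fix $\mu\in(0,\frac14]$ with

$$\mu':=\sigma(g\mu)-\tfrac12-\mu>0 .$$

A *block* is a vector with $K$ coordinates, and a *population* is a set of $K$ neurons. A block or population *holds* 1 if its mean is at least $\frac12+\mu$. It holds 0 if its mean is at most $\frac12-\mu$. Carrying a bit on a bundle of lines goes back to [von Neumann, 1956].

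A population *relays* a block with mean $\bar x$ if each of its neurons has net input $g(\bar x-\frac12)$. This is the discriminant function of Omlin and Giles, applied to a mean.

**Lemma 3.1.1** *The weight matrix of a relay has norm $g$. If its source holds a bit and the perturbation has norm at most $\mu'\sqrt K$, then the relay holds that bit one step later.*

Proof: The matrix is $(g/K)\mathbf 1\mathbf 1^T$. Before the perturbation, all outputs lie at least $\mu+\mu'$ from $\frac12$ on the correct side. The perturbation changes their mean by at most $\mu'$. ∎

### 3.2 Table Look-Up with Small Norms

Let $\mathbb F$ be the field with $P$ elements. Choose a basis of $\mathbb F$ over $\mathbb F_2$ whose first element is 1. This identifies the additive group $\mathbb G=\mathbb F^d$ with $\{0,1\}^{rd}$. We index the coordinates of a block by $\mathbb G$. Let $\mathbb A\subset\mathbb F$ consist of the elements whose last $\lceil\log d\rceil$ coordinates vanish, so that $d|\mathbb A|\le P$.

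The next lemma is the classical local decoding of polynomial codes [Beaver and Feigenbaum, 1990].

**Lemma 3.2.1** *Every function $\mathbb A^d\to\{\pm1\}$ extends to a function $c:\mathbb G\to\{\pm1\}$ with*

$$c(v)=\prod_{\tau\in\mathbb F\setminus\{0\}}c(v+\tau y)\qquad\text{for all }v,y\in\mathbb G. \tag{2}$$

Proof: Write the given function as $(-1)^f$ with $f\in\{0,1\}$. Interpolate $f$ by a polynomial $p$ over $\mathbb F$ of degree less than $|\mathbb A|$ in each variable. Its total degree is at most $P-d\le P-2$. Since $\sum_{\tau\in\mathbb F}\tau^j=0$ for $0\le j\le P-2$, we have $\sum_{\tau\in\mathbb F}p(v+\tau y)=0$. Let $c(x)$ be $-1$ raised to the first coordinate of $p(x)$. ∎

Let $\Phi$ be the symmetric orthogonal matrix with entries $K^{-1/2}(-1)^{\xi\cdot x}$, where $\xi,x\in\mathbb G$ and the dot product is taken on bits. Put $\chi_u=((-1)^{\xi\cdot u})_\xi$. Orthogonality of characters gives, for every block $w$,

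$$\Phi\chi_u=\sqrt K\,e_u,\qquad \big(\Phi(\chi_v\odot\Phi w)\big)(y)=w(v+y). \tag{3}$$

A random mask makes any table well conditioned.

**Lemma 3.2.2** *Let $c_u:\mathbb G\to\{\pm1\}$ be given for each $u\in\mathbb G$, and let $\beta=3P$. There is a function $s:\mathbb G\to\{\pm1\}$ such that the matrices*

$$B(x,u)=c_u(x)\,s(x+u),\qquad B'(x,u)=s(x+u)$$

*have norm at most $\beta\sqrt K$, and all entries of $\Phi B$ and $\Phi B'$ lie in $[-\beta,\beta]$.*

Proof: Choose the values of $s$ as independent random signs. We use the following bound of [Tropp, 2012]. If $\Pi_z$ are fixed $K\times K$ matrices and both $\|\sum\Pi_z\Pi_z^T\|$ and $\|\sum\Pi_z^T\Pi_z\|$ are at most $V$, then

$$\Pr\Big(\big\|\textstyle\sum_z s(z)\Pi_z\big\|\ge x\Big)\le 2Ke^{-x^2/(2V)}.$$

Both $B$ and $B'$ are sums of this form with $K$ signed permutation matrices. Each therefore violates the norm bound with probability at most $2Ke^{-\beta^2/2}$.

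An entry of $\Phi B$ or $\Phi B'$ is $K^{-1/2}$ times a sum of $K$ independent signs. By Hoeffding's inequality, it leaves $[-\beta,\beta]$ with probability at most $2e^{-\beta^2/2}$. The total failure probability is at most $8K^2e^{-9P^2/2}$, which is less than $\frac12$ because $K\le2^{P^2}$. ∎

A *stage* is a map $x\mapsto\psi(Ax)$, where $A$ is a matrix and the scalar function $\psi$ acts on each coordinate. For the next two lemmas, let $f:\{0,1\}^\ell\to\{0,1\}^{\ell'}$ be any function with

$$\ell\le2d\,(r-\lceil\log d\rceil),\qquad \ell'\le2P. \tag{4}$$

**Lemma 3.2.3** *There are four stages $(A_i,\psi_i)$ whose composition maps any $\ell$ blocks holding the bits of $x$ to the blocks $f_1(x)\mathbf 1,\ldots,f_{\ell'}(x)\mathbf 1$. All dimensions are at most $P^{O(1)}K$, and $\|A_i\|\le P^{O(1)}$. Each $\psi_i$ is $O(1)$-Lipschitz, is bounded in absolute value by $3P$, and is constant on $(-\infty,-D]$ and on $[D,\infty)$, where $D=6P^2$.*

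Proof: We define each $\psi_i$ on an interval and extend it continuously by constants. Suppose first that $\ell'=1$.

By (4), we can place the bits of $x$ in the free coordinates of a pair $(u,v)\in\mathbb A^d\times\mathbb A^d$, setting unused coordinates to zero. Lemma 3.2.1 provides functions $c_u$ that satisfy (2) and have $c_u(v)=(-1)^{f(x)}$. For values of $u$ that do not occur, put $c_u=1$. Take $B$ and $B'$ from Lemma 3.2.2.

*Stage 1.* The matrix $A_1$ replaces each coordinate by the mean of its block, so $\|A_1\|=1$. The function $\psi_1$ rises linearly from 0 to 1 on $[\frac12-\mu,\frac12+\mu]$. The outputs are the blocks $x_j\mathbf 1$.

*Stage 2.* For each $\xi\in\mathbb G$, form the integer sums $\sum_j\xi_ju_j$ and $\sum_j\xi_jv_j$ from coordinate $\xi$ of the input blocks. The matrix $A_2$ is a direct sum of $2\times\ell$ matrices with entries 0 and 1, so $\|A_2\|\le\sqrt{2\ell}\le2P$. With $\psi_2(z)=\cos\pi z$ on $[0,\ell]$, the outputs are $\chi_u$ and $\chi_v$.

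*Stage 3.* Let

$$A_3=\begin{pmatrix}K^{-1/2}\Phi B\Phi&\beta I\\ K^{-1/2}\Phi B'\Phi&\beta I\end{pmatrix},\qquad \psi_3(z)=|z|-\beta\ \text{ on }[-2\beta,2\beta].$$

Then $\|A_3\|\le2\beta$. By (3), $A_3$ sends $(\chi_u,\chi_v)$ to $(\Phi Be_u+\beta\chi_v,\ \Phi B'e_u+\beta\chi_v)$. For $|w|\le\beta$ and $\chi=\pm1$ we have $|w+\beta\chi|-\beta=\chi w$. The outputs are therefore $\chi_v\odot\Phi Be_u$ and $\chi_v\odot\Phi B'e_u$.

*Stage 4.* Apply $\Phi$ to both blocks. By (3), their entries at $y$ become $B(v+y,u)$ and $B'(v+y,u)$. Then form

$$z(y)=\sum_{\tau\ne0}\big(B(v+\tau y,u)+B'(v+\tau y,u)\big).$$

Each map $y\mapsto\tau y$ with $\tau\neq0$ permutes $\mathbb G$, so the resulting matrix satisfies $\|A_4\|\le2P$.

The number $z(y)$ is a sum of $2(P-1)$ signs, of which $P-1-z(y)/2$ are negative. In the product of these signs the mask cancels. By (2), the product equals $c_u(v)=(-1)^{f(x)}$. Hence the function

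$$\psi_4(z)=\tfrac12-\tfrac12\cos\big(\pi(P-1-z/2)\big)\quad\text{on }[-2P,2P]$$

returns $f(x)$ at every coordinate $y$.

For general $\ell'$, share the first two stages and run $\ell'$ versions of the last two in parallel. The bound on $\|A_3\|$ grows by the factor $\sqrt{\ell'}$, and the other norm bounds are unchanged. ∎

We now replace the functions $\psi_i$ by sigmoid neurons.

**Lemma 3.2.4** *There is a feedforward network with sigmoid layers $T_1,\ldots,T_4$ and an affine map $R$ with the following properties. It has at most $P^{O(1)}K$ neurons. Its weight matrices and the linear part of $R$ have norm at most $P^{O(1)}$. Its bias vectors and the constant part of $R$ have norm at most $P^{O(1)}\sqrt K$. For some $\zeta=P^{-O(1)}\sqrt K$, if the input blocks hold $x$ and each layer is perturbed by a vector of norm at most $\zeta$, then the $j$th block of $R(T_4)$ has mean within $\frac18$ of $f_j(x)$, for every $j$.*

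Proof: Let $L=O(1)$ be a common Lipschitz constant of the $\psi_i$. For a positive integer $J$, put $z_j=-D+j/J$ and

$$\tilde\psi_i(z)=\psi_i(-D)+\sum_{j=1}^{2DJ}\big(\psi_i(z_j)-\psi_i(z_{j-1})\big)\,\sigma\big(J(z-z_j)\big). \tag{5}$$

The coefficients in the sum are at most $L/J$ in absolute value. With the unit step in place of $\sigma$, formula (5) would differ from $\psi_i$ by at most $L/J$. The unit step differs from $\sigma$ at $x$ by at most $e^{-|x|}$, and $\sum_je^{-J|z-z_j|}\le2/(1-e^{-1})<4$. Thus $|\tilde\psi_i-\psi_i|\le5L/J$ on the whole real line.

Layer $T_i$ contains the $2DJ$ sigmoids of (5) for each coordinate of stage $i$. Let $R_i(T_i)$ be the vector of the corresponding sums (5). The linear part of $R_i$ has norm at most $L\sqrt{2D}$. The arguments $z$ for layer $i$ are the coordinates of $A_iR_{i-1}(T_{i-1})$, where $R_0(T_0)$ denotes the input. Hence the net input of each layer is an affine function of the preceding layer. Its linear part has norm at most $P^{O(1)}J^{3/2}$, and its constant part has norm at most $P^{O(1)}J^{3/2}\sqrt K$.

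Let $\epsilon_i\sqrt K$ be the distance between $R_i(T_i)$ and the exact output of stage $i$ on the same input. Let $N_i$ be the dimension of that output. Then $\epsilon_0=0$ and

$$\epsilon_i\le L\|A_i\|\,\epsilon_{i-1}+\frac{5L}{J}\sqrt{\frac{N_i}{K}}+L\sqrt{2D}\,\frac{\zeta}{\sqrt K}.$$

It follows that $\epsilon_4\le P^{O(1)}(1/J+\zeta/\sqrt K)$, with an exponent independent of $J$ and $\zeta$. Choose $J=P^{O(1)}$ and $\zeta=P^{-O(1)}\sqrt K$ so that $\epsilon_4\le\frac18$, and put $R=R_4$. ∎

### 3.3 Network Dynamics as a Pipeline

Adjoin a blank symbol $\#$ that fixes every state, and let $\Sigma'=\Sigma\cup\{\#\}$. For $t\le0$, put $a_t=\#$ and $q_t=q_0$. Write states with $\nu=\lceil\log n\rceil$ bits and symbols with $\nu'=\lceil\log(m+1)\rceil$ bits.

Let $k\ge6$. The function $f$ takes a state $q$ and a string $w'$ of $k$ symbols. It returns $p=\delta(q,w')$ together with the bits $[\delta(p,w)\in F]$ for all $w\in(\Sigma')^6$. On invalid codes it is arbitrary. Thus

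$$\ell=\nu+k\nu',\qquad\ell'=\nu+(m+1)^6. \tag{6}$$

Besides relays we use *gates*. A gate is a population with $j\le2$ source blocks and a condition on the current symbol. If the sources have means $\bar x_1,\ldots,\bar x_j$, each of its neurons has net input

$$\Gamma\big(\bar x_1+\cdots+\bar x_j+[\text{condition}]-j-\tfrac12\big).$$

Put $\gamma=\frac18(m+1)^{-6}$, and choose the constant $\Gamma$ so that $\sigma(-\Gamma/4)\le\gamma/2$. Suppose that the source means are within $\frac18$ of bits. The net input is then at least $\Gamma/4$ if these bits and the condition are all true, and at most $-\Gamma/4$ otherwise. Under a perturbation of norm at most $\gamma\sqrt K/2$, the mean of the gate is therefore within $\gamma$ of their conjunction.

We build a first-order network from the following groups.

1. Groups $Y_1,\ldots,Y_k$ have $\nu'$ populations each. Group $Y_1$ has no incoming weights, and its biases are $\pm g\mu$ according to the bits of the current symbol. Group $Y_{j+1}$ relays $Y_j$.
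2. Groups $X_5,\ldots,X_k$ have $\nu$ populations each, and $X_{j+1}$ relays $X_j$.
3. Layers $T_1,\ldots,T_4$ are those of Lemma 3.2.4 for $f$, with inputs $X_k,Y_k,\ldots,Y_1$. Group $X_5$ relays the $\nu$ blocks of $R(T_4)$ that describe $p$.
4. For $w\in(\Sigma')^6$, the gate $V_w$ has as its only source the block of $R(T_4)$ belonging to $w$. Its condition is always true.
5. For $1\le|wa|\le5$, the gate $Z_{wa}$ has source $Z_w$, or no source if $w$ is empty. Its condition is that the current symbol is $a$.
6. For $|wa|=6$, the gate $O_{wa}$ has sources $V_{wa}$ and $Z_w$. Its condition is that the current symbol is $a$.

In items 5 and 6, $a\in\Sigma'$ and $w$ is a string over $\Sigma'$. The readout $\langle o,S\rangle$ is the sum of the means of the gates in item 6, and $\theta=\frac12$. Note that $\|o\|\le(m+1)^3$.

Write $W=W_{\rm chain}+W_{\rm rest}$, where $W_{\rm chain}$ consists of the connections $X_j\to X_{j+1}$ and $Y_j\to Y_{j+1}$.

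**Lemma 3.3.1** *There is a constant $c\ge3$, depending only on $H$ and $m$, such that the following holds whenever the numbers (6) satisfy (4). The network has at most $P^cK$ neurons, $\|W_{\rm rest}\|\le P^c$ and $\|b_a\|\le P^c\sqrt K$. For a suitable initial vector, all perturbations with $\|\Delta^t\|\le\zeta:=P^{-c}\sqrt K$ leave*

$$\big|\langle o,S^t\rangle-[q_t\in F]\big|\le\tfrac18\qquad\text{for all }t\ge0. \tag{7}$$

Proof: Condition (4) gives $k\le2P^2$ and $\nu\le2P$. There are $O(1)$ gates. The bounds on size and norms thus follow from Lemma 3.2.4, with an exponent independent of $k$. Take $c$ so large that $\zeta$ is also admissible for that lemma, for relays and for gates.

We claim that the following statements hold at every time $t\ge0$.

- $Y_j$ holds $a_{t-j+1}$, and $X_j$ holds $q_{t-j}$.
- $T_i$ is the $i$th layer of an admissibly perturbed run of the look-up network on blocks holding $q_{t-i-k}$ and $a_{t-i-k+1}\ldots a_{t-i}$.
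- The mean of $V_w$ is within $\gamma$ of $[\delta(q_{t-5},w)\in F]$.
- The mean of $Z_w$ is within $\gamma$ of $[a_{t-|w|+1}\ldots a_t=w]$.
- The mean of $O_w$ is within $\gamma$ of $[a_{t-5}\ldots a_t=w\text{ and }q_t\in F]$.

Initialize each population to the bit required at $t=0$. Initialize the layers $T_i$ to their unperturbed values on the exact blocks for $(q_0,\#^k)$. The claim then holds at time 0.

Assume that it holds at time $t-1$. Then $X_k,Y_k,\ldots,Y_1$ hold the input required for $T_1$ at time $t$, and each other layer continues the run of its predecessor. By Lemma 3.2.4, the block means of $R(T_4)$ at time $t-1$ are within $\frac18$ of the bits of $q_{t-5}$ and of the bits $[\delta(q_{t-5},w)\in F]$. This gives the statements for $X_5$ and $V_w$ at time $t$.

The statement for $Y_1$ follows from its biases. Lemma 3.1.1 gives the statements for the remaining $X_j$ and $Y_j$, and the property of gates gives the one for $Z_w$. Finally, $O_w$ computes the conjunction of $\delta(q_{t-6},w)\in F$ and $a_{t-5}\ldots a_t=w$, which is the stated bit.

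Summing the last statement over the $(m+1)^6$ strings $w$ proves (7). ∎

### 3.4 Reduction of the Weight Strength

**Lemma 3.4.1** *In a first-order network, replace each neuron $i$ by $\rho_i\ge1$ copies. Give every copy the biases and initial value of $i$, the readout weight $o_i/\rho_i$, and the weight $W_{ij}/\rho_j$ from each copy of $j$. Then the averages over copies form a run of the original network, with the same readout values and with perturbations of no larger norm. The new strength is the norm of the matrix $\tilde W_{ij}=W_{ij}\sqrt{\rho_i/\rho_j}$.*

Proof: The net input of a copy of $i$ is the original net input of $i$, evaluated at the averages. Averaging a perturbation over copies does not increase its norm. Let column $i$ of the matrix $E$ be the indicator vector of the copies of $i$, divided by $\sqrt{\rho_i}$. These columns are orthonormal, and the new weight matrix is $E\tilde WE^T$. ∎

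**Lemma 3.4.2** *Let $n$ be sufficiently large in terms of $H$ and $m$. Put $\lambda=\lceil\log\nu\rceil$, and let $r\ge2\lambda$. Then $d$ can be chosen so that*

$$\log K\le\frac\nu2+\frac{\nu\lambda}{r}+O(r), \tag{8}$$

*and so that $M$ has a first-order network of strength at most $H_2$ that satisfies (7) under perturbations of norm at most $\zeta=P^{-c}\sqrt K$. This network has between $K$ and $P^{O(1)}K$ neurons, $\|b_a\|\le P^{O(1)}\sqrt K$ and $\|o\|=O(1)$.*

Proof: Put $\alpha=H_1/g>1$. With $c$ from Lemma 3.3.1, define

$$\Lambda=\left\lceil\max\Big\{2,\ \frac1{\alpha^2-\alpha},\ \frac{P^{2c}}{(H_2-H_1)^2}\Big\}\right\rceil,\qquad k=5+\left\lceil\frac{5\log\Lambda}{\log\alpha}\right\rceil .$$

Then $\Lambda=P^{O(1)}$ and $k=O(r)$, so $\ell=\nu+O(r)$. Now choose

$$d=\max\Big\{2,\ \Big\lceil\frac{\ell}{2(r-\lambda)}\Big\rceil\Big\}.$$

Since $2(r-\lambda)\ge r$, we have $d\le\nu/r+O(1)\le\nu\le P$ for large $n$. Therefore $\lceil\log d\rceil\le\lambda$, which gives the first inequality of (4). The second holds as soon as $\nu\ge(m+1)^6$. From $r/(r-\lambda)\le1+2\lambda/r\le2$ we obtain

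$$\log K=rd\le\frac\ell2\Big(1+\frac{2\lambda}r\Big)+2r,$$

and (8) follows.

Assign levels to the groups of Section 3.3:

| group | $O_w$ | $V_w,\ X_5$ | $Z_w$ | $T_i$ | $X_k,\ Y_1,\ldots,Y_k$ |
|---|---|---|---|---|---|
| level | $0$ | $1$ | $6-\lvert w\rvert$ | $6-i$ | $6$ |

Make $\Lambda^{j+1}$ copies of each neuron of level $j$. Every connection in $W_{\rm rest}$ descends exactly one level. Its contribution to $\tilde W$ is thus $\Lambda^{-1/2}W_{\rm rest}$, which has norm at most $H_2-H_1$.

Along the state chain, use the numbers of copies

$$\rho(X_5)=\Lambda^2,\qquad\rho(X_{j+1})=\min\{\lceil\alpha\rho(X_j)\rceil,\ \Lambda^7\}.$$

Because $\alpha^{k-5}\ge\Lambda^5$, we get $\rho(X_k)=\Lambda^7$, in agreement with its level. Because $\rho(X_j)\ge1/(\alpha^2-\alpha)$, we also have $\rho(X_{j+1})\le\alpha^2\rho(X_j)$.

Each population is the source of at most one chain connection and the target of at most one. The norm of the chain part of $\tilde W$ is therefore the largest norm of a single connection, which is at most $g\alpha=H_1$. Hence $\|\tilde W\|\le H_2$.

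Lemma 3.4.1 preserves (7). Replication multiplies the size by at most $\Lambda^7$ and the bias norms by at most $\Lambda^{7/2}$, and it does not increase $\|o\|$. ∎

### 3.5 Network Stability

We can now prove the main result.

**Theorem 3.5.1** *Fix $H>4$ and an alphabet size $m$. Every DFA with $n\ge4$ states and $m$ symbols is encoded by a first-order network whose recurrent matrix is $H$ times an orthogonal matrix, with size and tolerance*

$$N\le\sqrt n\cdot2^{O(\sqrt{\log n\,\log\log n})},\qquad\eta\ge2^{-O(\sqrt{\log n\,\log\log n})}. \tag{9}$$

*For every fixed $\varepsilon\in(0,1]$, one can instead have*

$$N=O(n^{1/2+\varepsilon}),\qquad\eta\ge(\log n)^{-O(1)}. \tag{10}$$

*The constants depend only on $H$, $m$ and, in (10), $\varepsilon$.*

Proof: By adding unreachable states we may assume that $n$ is large. Take the network of Lemma 3.4.2, with $N_1$ neurons and matrix $W$, and put $C=W/H$. The matrix

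$$U=\begin{pmatrix}C&(I-CC^T)^{1/2}\\(I-C^TC)^{1/2}&-C^T\end{pmatrix}$$

is orthogonal [Halmos, 1950], as a singular value decomposition of $C$ shows. We use $HU$ as the recurrent matrix. Following the device that [Emami et al., 2019] use for rectifiers, we silence the $N_1$ new neurons with a bias $-\omega$. Their initial values and readout weights are zero.

Let the perturbations have norm at most $\zeta'=\zeta/(1+H)\le\sqrt{N_1}$. Every state vector then has norm at most $3\sqrt{N_1}$. The weighted input to the new neurons thus has norm at most $3H\sqrt{N_1}$. For every real $z$,

$$\sigma(z-\omega)\le e^{-\omega/2}+\frac{2|z|}{\omega}\le\frac{2(1+|z|)}\omega .$$

With $\omega=2(1+3H)\sqrt{N_1}/\zeta'$, the state of the new neurons always has norm at most $2\zeta'$. Its effect on the next state of the old neurons has norm at most $H\zeta'/2$. The old neurons therefore follow their previous dynamics with perturbations of norm at most $(1+H/2)\zeta'\le\zeta$, and (7) holds.

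The network has $N=2N_1$ neurons and tolerance $\eta=\zeta'/\sqrt N$. By (8),

$$\log N\le\frac\nu2+\frac{\nu\lambda}r+O(r),\qquad\eta\ge2^{-O(r)}.$$

The choice $r=\lceil\sqrt{\nu\lambda}\,\rceil$ gives (9). The choice $r=\lceil2\lambda/\varepsilon\rceil$ gives (10). ∎

The biases in this theorem are not bounded by $H$. In the architecture of Omlin and Giles they can be removed, so that every parameter of the dynamics is bounded by $H$.

**Corollary 3.5.1** *For fixed $H>4$ and $m$, each of (9) and (10) is also attained by second-order networks of strength at most $H$ in which all biases are zero. These networks contain a designated output neuron whose value, before its own perturbation is added, exceeds $\frac12$ exactly for the accepted strings.*

Proof: Apply Lemma 3.4.2 to the accepting set $F$ and to each of the sets $F_a=\{q:\delta(q,a)\in F\}$, $a\in\Sigma$. Take the disjoint union of these $m+1$ networks. Its strength is at most $H_2$. Let $o_a$ be the readout belonging to $F_a$, and keep the one belonging to $F$ as the readout of the union. Allow perturbations of norm at most $\zeta'=\zeta/(1+H)$.

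Add $N_2\ge K$ neurons with no inputs and initial value $\frac12$. Their mean $\bar u$ always satisfies

$$|\bar u-\tfrac12|\le\zeta'/\sqrt{N_2}\le\tfrac18 .$$

Replace the bias vector $b_a$ by the input $2\bar u\,b_a$. This adds to $W_a$ a matrix of norm $2\|b_a\|/\sqrt{N_2}$, which is at most $(H-H_2)/2$ for a suitable $N_2=P^{O(1)}K$. The net input changes by a vector of norm at most $H\zeta'$. The total effective perturbation is at most $(1+H/4)\zeta'\le\zeta$, so (7) holds in all $m+1$ networks.

Finally, add an output neuron with initial value $[q_0\in F]$ and no outgoing weights. On symbol $a$, its net input is $\kappa(\langle o_a,S^{t-1}\rangle-\bar u)$. Choose the constant $\kappa>0$ so that this row has norm at most $(H-H_2)/2$. The net input is at least $\kappa/4$ if $q_t\in F$, and at most $-\kappa/4$ otherwise. The strength is at most $H$, and size and tolerance are estimated as in the theorem. ∎

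## 4 LOWER BOUNDS

The bounds in this section apply to all networks of the form (1).

### 4.1 Weight Strength

A language is *definite* if, for some $k$, membership of a string of length at least $k$ depends only on its last $k$ symbols. Parity is not definite. The next proposition is the contraction argument of [Hammer and Tiňo, 2003], carried to the endpoint.

**Proposition 4.1.1** *If a network of strength at most 4 encodes a DFA with positive tolerance, then the language of the DFA is definite.*

Proof: The unperturbed states reached by an accepted and a rejected string are more than $\eta\sqrt N$ apart. Otherwise a final perturbation could turn one into the other.

We have $|\sigma(x)-\sigma(y)|\le\tanh(|x-y|/4)$. Two states at distance at most $x$ are therefore mapped by a common symbol to states at distance at most

$$\varphi(x)=\max_{\|z\|\le x}\|\tanh z\| .$$

The function $\varphi$ is continuous and nondecreasing, and $\varphi(x)<x$ for $x>0$ by compactness. Its iterates from $\sqrt N$ thus tend to zero. A sufficiently long common suffix brings any two unperturbed states within $\eta\sqrt N$ of each other. ∎

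### 4.2 Network Size

We combine rounding with the counting method of [Alon et al., 1991].

**Proposition 4.2.1** *Let $n\ge8$ and $H\ge4$. If every $n$-state DFA over two symbols has an encoding with at most $N$ neurons, strength at most $H$ and tolerance $\eta$, then*

$$N=\Omega\Big(\sqrt{n/\log(nH/\eta)}\Big)$$

*with an absolute constant.*

Proof: Consider such a network, with $N'\le N$ neurons, for a language that is neither empty nor full. Normalize the readout so that $\|o\|=1$. Then $|\theta|\le\sqrt{N'}$.

Clip all biases to absolute value $H\sqrt{N'}+4/\eta$. On states in $[0,1]^{N'}$, this changes each output by at most $\eta/4$. Then round all weights, biases and initial values down to multiples of $\eta/(8N')$. This changes each output by at most another $\eta/4$. An unperturbed run of the rounded network is thus a run of the original network with perturbations of norm at most $\eta\sqrt{N'}/2$.

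A further perturbation of that size at the last step cannot change the decision. Hence $|\langle o,S^t\rangle-\theta|\ge\eta\sqrt{N'}/2$ along such runs. Rounding $o$ and $\theta$ to the same grid changes this difference by at most $\eta/4$, so it preserves the language.

There are at most $(NH/\eta)^{O(N^2)}$ rounded networks. Now take the largest $j$ with $2^{j+1}\le n$. Every nonempty subset of $\{0,1\}^j$ is accepted by a DFA consisting of a binary tree and a sink, with at most $n$ states. There are at least $2^{n/4}-1$ such subsets. Thus $N^2\log(NH/\eta)=\Omega(n)$. This gives the claim when $N\le n$, and the claim is immediate when $N>n$. ∎

The exponent $\frac12$ in (9) is therefore optimal, even among networks with polynomially large strength and polynomially small tolerance.

## 5 SCALING WITH THE ALPHABET

### 5.1 DFA States with Large Indegree

The constants in Theorem 3.5.1 depend on $m$. We now allow any alphabet. The extreme case is the *full DFA* on $n\ge2$ states. Its symbols are all maps $Q\to Q$, and its accepting set is neither empty nor all of $Q$.

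Omlin and Giles identified states of large indegree as the cause of growing weights. For the spectral norm, this growth is unavoidable if each state has a single code vector.

**Proposition 5.1.1** *Suppose that vectors $x_q$, not all equal, satisfy $\sigma(W_ax_q+b_a)=x_{\delta(q,a)}$ for all states and symbols of the full DFA. Then the strength is at least $4\sqrt{\lfloor n/2\rfloor}$, whatever the number of neurons.*

Proof: Choose $p,p'$ to maximize $h=\|x_p-x_{p'}\|$. Form $j=\lfloor n/2\rfloor$ disjoint pairs $(p_i,p_i')$ of states. Averaging over the two orders of each pair shows that they can be ordered so that $y=\sum_i(x_{p_i}-x_{p_i'})$ has norm at most $h\sqrt j$. Let the symbol $a$ send every $p_i$ to $p$ and every $p_i'$ to $p'$. Then

$$W_ay=j\big(\sigma^{-1}(x_p)-\sigma^{-1}(x_{p'})\big),$$

which has norm at least $4jh$. ∎

### 5.2 A Universal Weight Strength

The obstruction disappears when the code vector may depend on the last transition. Transitions into the same state can be given nearly orthogonal net inputs, and the sigmoid then creates their common component. The fact that rectifying a random sign matrix creates a large common component was used for sample complexity bounds by [Vardi et al., 2022].

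**Theorem 5.2.1** *There are absolute constants $H_0$ and $\eta_0>0$ such that every DFA with $n$ states, over any finite alphabet, has a second-order encoding with strength at most $H_0$, tolerance $\eta_0$ and $O(n)$ neurons. The implied constant is absolute.*

Proof: The notation of this proof is independent of Section 3. Choose $\varrho\in(0,1/64]$ so small that the numbers

$$\epsilon=\varrho/200,\qquad\pi_0=2e^{-1/(128\varrho^2)}$$

satisfy $2\sqrt{\pi_0}\le\epsilon$. Choose $\Gamma$ and $\eta_0$ with $\sqrt2\,e^{-\Gamma/4}\le\epsilon$ and $\sqrt2\,\eta_0\le\epsilon$. The network has two halves of $K=C_0n$ neurons each, where $C_0$ is a large absolute constant.

*Two estimates.* Call a random matrix or vector a *sign array* if its entries are independent and each is either identically zero or a uniform sign.

(A) A sign array $U$ with at most $2K$ rows and at most $K$ columns has $\|U\|\le8\sqrt K$, except with probability $e^{-K}$. Indeed, $\|U\|$ is at most twice the maximum of $\langle y,Ux\rangle$ over $\frac14$-nets of the two unit spheres. There are at most $9^{3K}$ pairs $(x,y)$. By Hoeffding's inequality, each exceeds $4\sqrt K$ with probability at most $e^{-8K}$.

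(B) Let $A$ be a fixed matrix with $K$ rows, at most $n$ columns and $\|A\|\le8\sqrt K$. A sign array $h\in\mathbb R^K$ has $\|A^Th\|\le\epsilon K$, except with probability $5^ne^{-\epsilon^2K/512}$. To see this, apply Hoeffding's inequality to the event $\langle Ax,h\rangle>\epsilon K/2$ for each $x$ in a $\frac12$-net of the unit sphere.

*The decoder.* For large $C_0$ there is a matrix $G\in\{\pm1\}^{K\times n}$, with columns $G_p$, such that

$$\|G\|\le8\sqrt K,\qquad\|G^T\mathbf 1\|\le\epsilon K,\qquad\|G^TG_p-Ke_p\|\le\epsilon K\quad(p\in Q). \tag{11}$$

A uniformly random matrix has these properties with positive probability. The first follows from (A). The second follows from Markov's inequality, since $\mathbb E\|G^T\mathbf 1\|^2=nK$. For the third, apply (A) to $G$ with column $p$ deleted, and then (B) with $h=G_p$.

Fix such a $G$. For $S\in\mathbb R^{2K}$, let $DS$ be $(4/K)G^T$ applied to the first half of $S$. Then $\|D\|\le32/\sqrt K$.

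*The transition codes.* For a state $p$, let $w_p\in\{0,1\}^{2K}$ have first half $(\mathbf 1+G_p)/2$ and second half $[p\in F]\mathbf 1$. For each symbol $a$, including a blank $\#$ that fixes every state, define a $2K\times n$ matrix $U_a$. Its column $q$ is obtained from $w_{\delta(q,a)}$ by giving every entry an independent random sign. The positive part of this column is

$$x_{a,q}=\tfrac12\big(w_{\delta(q,a)}+U_ae_q\big)\in\{0,1\}^{2K}.$$

We claim that the signs can be chosen so that:

1. $\|U_a\|\le8\sqrt K$;
2. $\|Dx_{a,q}-e_{\delta(q,a)}\|\le4\epsilon$ for all $q$;
3. the second half of $x_{a,q}$ has mean at least $\frac14$ if $\delta(q,a)\in F$, and is zero otherwise;
4. whenever $\|y\|\le\varrho$, at most $(4\pi_0+\epsilon^2)K$ coordinates of $U_ay$ exceed $\frac14$ in absolute value.

Property 1 is estimate (A). For property 2, let $p=\delta(q,a)$ and let $h$ be the first half of $U_ae_q$. Then

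$$Dx_{a,q}=\big(G^T\mathbf 1+G^TG_p+2G^Th\big)/K,$$

so (11) and (B) apply. Property 3 fails with probability at most $ne^{-K/8}$.

For property 4, take an $\epsilon\varrho$-net of the ball of radius $\varrho$ with at most $(3/\epsilon)^n$ points. For a net point $y'$, the $2K$ coordinates of $U_ay'$ are independent. Each exceeds $\frac18$ in absolute value with probability at most $\pi_0$. Hence at most $4\pi_0K$ of them do so, except with probability $e^{-4\pi_0^2K}$. If $\|y-y'\|\le\epsilon\varrho$ and property 1 holds, then at most $64(8\epsilon\varrho)^2K\le\epsilon^2K$ coordinates of $U_a(y-y')$ exceed $\frac18$ in absolute value. The two bounds together give property 4.

For large $C_0$, the failure probabilities sum to less than 1. The signs are chosen separately for each symbol, so the size of the alphabet plays no role.

*The network.* Put

$$W_a=\Gamma U_aD,\qquad b=-\tfrac\Gamma2\mathbf 1,\qquad S^{\rm init}=x_{\#,q_0}.$$

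The strength is at most $H_0=256\Gamma$. With $a_0=\#$ and $q_{-1}=q_0$, we prove by induction that

$$\|S^t-x_{a_t,q_{t-1}}\|\le4\epsilon\sqrt K. \tag{12}$$

This holds at $t=0$. If it holds at time $t$, then property 2 gives $DS^t=e_{q_t}+y$ with $\|y\|\le128\epsilon+4\epsilon\le\varrho$. On the next symbol $a$, the net input is

$$\Gamma\big(U_ae_{q_t}+U_ay-\tfrac12\mathbf 1\big).$$

Outside the exceptional coordinates of property 4, it is at least $\Gamma/4$ where $x_{a,q_t}$ is 1, and at most $-\Gamma/4$ where $x_{a,q_t}$ is 0. Each exceptional coordinate has error at most 1 before the perturbation. Therefore

$$\|S^{t+1}-x_{a,q_t}\|\le\big(2\sqrt{\pi_0}+\epsilon+\sqrt2\,e^{-\Gamma/4}+\sqrt2\,\eta_0\big)\sqrt K\le4\epsilon\sqrt K.$$

By (12) and property 3, the mean of the second half of $S^t$ exceeds $\frac18$ exactly when $q_t\in F$. We use this mean as the readout. ∎

### 5.3 Optimality of Linear Size

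**Theorem 5.3.1** *A second-order network of strength at most $H$ that encodes the full DFA on $n$ states with tolerance $\eta$ has $N\ge16\eta^2n/H^2$ neurons.*

Proof: Normalize $\|o\|=1$. For each state $q$, let $x_q\in[0,1]^N$ be the unperturbed network state after some string that leads to $q$. For every $y\in\{\pm1\}^Q$, some symbol $a$ sends exactly the states with $y_q=1$ into $F$. The tolerance then gives

$$y_q\big(\langle o,\sigma(W_ax_q+b)\rangle-\theta\big)\ge\eta\sqrt N\qquad(q\in Q).$$

Sum over $q$ and average over uniformly random $y$. The terms containing $\theta$ vanish. Each row of $W_a$ has norm at most $H$, so

$$n\eta\sqrt N\le\sum_i\mathbb E\sup_{\|w\|\le H}\sum_qy_q\,o_i\,\sigma(\langle w,x_q\rangle+b_i).$$

The contraction inequality [Shalev-Shwartz and Ben-David, 2014, Lemma 26.9] states that, for a bounded set $T\subset\mathbb R^n$ and an $L$-Lipschitz function $\phi$,

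$$\mathbb E\sup_{z\in T}\sum_qy_q\phi(z_q)\le L\,\mathbb E\sup_{z\in T}\sum_qy_qz_q .$$

It bounds the $i$th term above by

$$\tfrac14|o_i|\,H\;\mathbb E\Big\|\sum_qy_qx_q\Big\|\le\tfrac14|o_i|\,H\sqrt{nN}.$$

Since $\sum_i|o_i|\le\sqrt N$, we obtain $n\eta\sqrt N\le\frac14HN\sqrt n$, which is the claim. ∎

## 6 CONCLUSION

We have shown that the weight strength needed for a stable encoding does not have to grow with the automaton, even when strength is measured by the spectral norm. At strength 4 or less, only definite languages have encodings with positive tolerance. At any fixed strength above 4, all $n$-state DFAs over a fixed alphabet have real-time encodings with $n^{1/2+o(1)}$ neurons and tolerance $n^{-o(1)}$. For two or more symbols, polynomially large weights would not improve this exponent. Over unrestricted alphabets, one absolute strength and one absolute tolerance serve all DFAs, and the worst-case size of second-order networks with these parameters is $\Theta(n)$.

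Three questions remain open. We do not know whether $o(n)$ neurons suffice over a fixed alphabet when strength and tolerance are both constant. We do not know whether the constant $H_0$ of Theorem 5.2.1 can be brought arbitrarily close to 4 at linear size. Finally, our results show that a spectral constraint above 4 leaves room for stable solutions of nearly minimal worst-case size, but they do not show that training finds them.

## References

[Alon et al., 1991] Alon, N., Dewdney, A., and Ott, T. (1991). Efficient simulation of finite automata by neural nets. *Journal of the ACM*, 38(2):495–514.

[Arjovsky et al., 2016] Arjovsky, M., Shah, A., and Bengio, Y. (2016). Unitary evolution recurrent neural networks. In *Proceedings of ICML*.

[Beaver and Feigenbaum, 1990] Beaver, D. and Feigenbaum, J. (1990). Hiding instances in multioracle queries. In *Proceedings of STACS*.

[Carrasco et al., 2000] Carrasco, R., Forcada, M., Valdés-Muñoz, M., and Ñeco, R. (2000). Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. *Neural Computation*, 12(9).

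[Emami et al., 2019] Emami, M., Sahraee-Ardakan, M., Rangan, S., and Fletcher, A. (2019). Input-output equivalence of unitary and contractive RNNs. In *Advances in Neural Information Processing Systems 32*. arXiv:1910.13672.

[Halmos, 1950] Halmos, P. (1950). Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae*, 2.

[Hammer and Tiňo, 2003] Hammer, B. and Tiňo, P. (2003). Recurrent neural networks with small weights implement definite memory machines. *Neural Computation*, 15(8).

[Horne and Hush, 1996] Horne, B. and Hush, D. (1996). Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks*, 9(2).

[Indyk, 1995] Indyk, P. (1995). Optimal simulation of automata by neural nets. In *Proceedings of STACS*.

[Lin and Messerschmitt, 1991] Lin, H.-D. and Messerschmitt, D. (1991). Finite state machine has unlimited concurrency. *IEEE Transactions on Circuits and Systems*, 38(5).

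[Miller and Hardt, 2019] Miller, J. and Hardt, M. (2019). Stable recurrent models. In *Proceedings of ICLR*.

[Omlin and Giles, 1996] Omlin, C. and Giles, C. (1996). Stable encoding of large finite-state automata in recurrent neural networks with sigmoid discriminants. *Neural Computation*, 8(4).

[Shalev-Shwartz and Ben-David, 2014] Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

[Šíma, 2014] Šíma, J. (2014). Energy complexity of recurrent neural networks. *Neural Computation*, 26(5).

[Svete and Cotterell, 2023] Svete, A. and Cotterell, R. (2023). Recurrent neural language models as probabilistic finite-state automata. arXiv:2310.05161.

[Tropp, 2012] Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4).

[Vardi et al., 2022] Vardi, G., Shamir, O., and Srebro, N. (2022). The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.

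[von Neumann, 1956] von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.
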